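# Approximating Combinatorial Message Sharing for Multiple Descriptions Requires Exponentially Many Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial message sharing (CMS) scheme of Viswanatha, Akyol and Rose for $L$ multiple descriptions has $2^L-L-1$ shared codebooks, and it strictly improves on a single shared codebook. This paper asks how far that number can be reduced if the sum rate may grow by a factor $K$. We show that $2^{\lceil L/K\rceil}$ shared codebooks suffice for every finite source and every integer $K\ge1$. Conversely, for $2\le K\le cL/\log^4L$, we construct a finite source and distortion measures for which $2^{cL/(K\log^2K)}$ are necessary, where $c>0$ is an absolute constant. In particular, every constant-factor guarantee requires exponentially many codebooks. The lower bound also holds for single-letter schemes with unstructured random binning, and it applies to the number of codebooks used by one decoder that receives only $O(\log^2K)$ descriptions.

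## I. Introduction

In the multiple descriptions (MD) problem, a source is encoded into $L$ packets, and each subset of the packets must yield a reconstruction of prescribed quality. El Gamal and Cover [1] gave an achievable region for two descriptions, and Zhang and Berger [2] enlarged it by placing a common codeword in both packets. Venkataramani, Kramer and Goyal (VKG) [3] extended these schemes to $L$ descriptions, keeping one common codeword.

The CMS scheme of Viswanatha, Akyol and Rose gives every subset of two or more descriptions its own common codeword. They proved that it strictly enlarges the VKG region for all $L>2$, first for a binary source [4] and later for a class that includes the Gaussian source [5]. Random binning, used in [6], was combined with CMS in [7]. Shirani and Pradhan [8] subsumed that combination in their Sperner set coding (SSC) scheme, which has still more codebooks.

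Earlier work on the need for these codebooks asks whether removing one changes the region. Wang et al. [9] showed that the last refinement layer of VKG can be removed, while [4], [5] and [8] exhibit codebooks that cannot. Such results leave open whether a polynomial number of well-chosen codebooks always comes close to the full scheme.

Our objective is to show that it does not, and to quantify the trade-off. Let $M(L,K)$ be the number of shared codebooks needed to guarantee $K$ times the CMS sum rate on all finite sources and distortion measures. For integers $2\le K\le cL/\log^4L$ we prove
$$\frac{cL}{K\log^2K}\le\log M(L,K)\le\Big\lceil\frac LK\Big\rceil .$$
The lower bound allows the sharing pattern to depend on the source, and allows arbitrary finite auxiliary alphabets. It also applies to the total number of codebooks in SSC. We know of no earlier lower bound on the number of codebooks needed for such an approximation.

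The source in our example is built for the purpose and has a very large alphabet. We make no claim about multi-letter extensions, or about the algebraic schemes of [8] that decode sums of codewords. Section II describes the schemes, and Section III states and proves the result.

## II. Formal Definitions and Prior Results

The source is i.i.d. with generic symbol $X$, and $\mathcal L=[L]=\{1,\dots,L\}$. Description $l$ has rate $R_l\ge0$, and $R=\sum_lR_l$ is the sum rate. The decoder that receives a nonempty set $S\subseteq\mathcal L$ outputs $\hat X_S$, subject to $E\,d_S(X,\hat X_S)\le D_S$. Source, reconstruction and auxiliary alphabets are finite.

Logarithms are to base 2. The binary entropy function satisfies
$$\frac{x^2}{2}\le1-H_b\Big(\frac{1+x}2\Big)\le x^2,\qquad |x|\le1.\tag{1}$$

### A. CMS Encoding Scheme

The scheme has a shared variable $V_T$ for each $T\subseteq\mathcal L$ with $|T|\ge2$, and a base or refinement variable $U_S$ for each nonempty $S$. Each codebook is generated conditionally on its *parents*, denoted by $\mathrm{pa}$:

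- The parents of $V_T$ are the $V_{T'}$ with $T'\supsetneq T$.
- The parents of $U_S$ are the $U_{S'}$ with $S'\subsetneq S$ and the $V_T$ with $T\cap S\neq\emptyset$.

The reconstruction $\hat X_S$ is a function of $U_S$ and its parents. The rates satisfy $R_l\ge R'_l+\sum_{T\ni l}R''_T$, where
$$\sum_{T\in\mathcal Q}R''_T>\sum_{T\in\mathcal Q}H(V_T|\mathrm{pa})-H\big(\{V_T\}_{T\in\mathcal Q}\,\big|\,X,\{V_T\}_{|T|>w}\big),\tag{2}$$
$$\sum_{l\in S}R'_l>\sum_{S'\subseteq S}H(U_{S'}|\mathrm{pa})-H\big(\{U_{S'}\}_{S'\subseteq S}\,\big|\,X,\{V_T\}_{|T|\ge2}\big)\tag{3}$$
for all $w\ge2$, all nonempty families $\mathcal Q$ of $w$-element sets, and all nonempty $S$. The closure of the resulting tuples is the CMS region [4].

Write $R_{CMS}(D)$ for its minimum sum rate at distortions $D$. Write $R^M_{CMS}(D)$ for the same quantity when at most $M$ of the $V_T$, chosen freely, are nonconstant. Then $M(L,K)$ is the least $M$ such that
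$$R^M_{CMS}(D)\le K\,R_{CMS}(D)$$
for all sources, all distortion measures and all feasible $D$.

### B. Covering–Packing Schemes

Our converse uses only two properties of a random coding scheme. A *covering–packing scheme* consists of variables $Y_1,\dots,Y_n$ jointly distributed with $X$, real numbers $h_1,\dots,h_n$, and sets $A_S\subseteq[n]$ with $A_{\mathcal L}=[n]$. The reconstruction $\hat X_S$ is a function of $Y_{A_S}=(Y_a)_{a\in A_S}$, and
$$\sum_{a\in A}h_a\le H(Y_A|X)\qquad\text{for all }A\subseteq[n],\tag{4}$$
$$H(Y_{A_S})-\sum_{a\in A_S}h_a\le\sum_{l\in S}R_l\qquad\text{for all }S.\tag{5}$$
We say that decoder $S$ *uses* $|A_S|$ codebooks. If $\hat X$ collects all the reconstructions, then (4) and (5) give
$$I(X;\hat X)\le R.\tag{6}$$

SSC [8] has this form. There, codebook $a$ has rate $H(Y_a)-h_a$ and is binned at rate $b_{a,l}$ in description $l$, with $R_l=\sum_ab_{a,l}$. Its covering bounds are (4). Its packing bounds, which count the bins a decoder receives, are
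$$H(Y_B|Y_{A_S\setminus B})\le\sum_{a\in B}\Big(h_a+\sum_{l\in S}b_{a,l}\Big)$$
for sets $B$ of codebooks decoded at $S$ but at no proper subset of $S$. To obtain (5), list the subsets of $S$ by increasing size, apply this bound to the codebooks that appear for the first time at each, and add. Lemma 1 below covers CMS.

### C. Strong Functional Representation

We use the following result of Li and El Gamal [10, Theorem 1 and Remark 1]. Let $p(y|\Gamma)$ be a channel between finite alphabets. Let $\mathbf E=(E_y)$ be i.i.d. unit exponential variables independent of the input $\Gamma$. Then $Y=\arg\min_yE_y/p(y|\Gamma)$ has conditional law $p(\cdot|\Gamma)$, and
$$H(Y|\mathbf E)\le I(\Gamma;Y)+\log(I(\Gamma;Y)+1)+4.\tag{7}$$
The map defining $Y$ does not depend on the law of $\Gamma$.

## III. Proof of the Trade-off

**Theorem 1.** *There are absolute constants $c,C>0$ for which the following hold.*

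*(i) For all integers $L\ge2$ and $K\ge1$, $M(L,K)<2^{\lceil L/K\rceil}$.*

*(ii) For all integers $L\ge2$ and $2\le K\le cL/\log^4L$, there are a uniform finite source and $\{0,1\}$-valued distortion measures with the following property. Every covering–packing scheme with all distortions at most $1/2$ and sum rate at most $K\,R_{CMS}(0)$ has a decoder $S$ with*
$$|S|\le C\log^2K\qquad\text{and}\qquad|A_S|\ge2^{cL/(K\log^2K)}.$$

*(iii) In the range of (ii), $M(L,K)\ge2^{cL/(K\log^2K)}$.*

*Proof.* We begin with a formula for the CMS sum rate, which gives (i). We then describe the example, prove four lemmas, and combine them to obtain (ii) and (iii).

**The CMS sum rate.** Denote the CMS variables by $Y_a$. For a set $\mathcal A$ of them that contains the parents of its members, put
$$\Delta(\mathcal A)=\sum_{a\in\mathcal A}H(Y_a|\mathrm{pa})-H(Y_{\mathcal A}|X).$$
Adding a variable whose parents are present increases $\Delta$ by $I(Y_a;X,Y_{\mathcal A}|\mathrm{pa})$, so $\Delta$ is monotone. Let $\mathcal A_1$ contain all the variables, and let $\mathcal A_w=\{V_T:|T|\ge w\}$ for $w\ge2$.

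**Lemma 1.** *For a fixed joint distribution, the infimum of the CMS sum rate is $\sum_{w=1}^L\Delta(\mathcal A_w)$. If at most $M$ shared variables are nonconstant, there is a covering–packing scheme with this sum rate, the same reconstructions, and $|A_S|\le M+2^{|S|}$.*

*Proof.* Order the $V_T$ by decreasing $|T|$, followed by the $U_S$ by increasing $|S|$. Put
$$h_a=H(Y_a|X,Y_{<a}),\qquad\delta(Y_a)=H(Y_a|\mathrm{pa})-h_a\ge0.$$
Applying (2) to whole layers and (3) to $\mathcal L$ gives
$$R\ge\sum_T|T|\,\delta(V_T)+\sum_S\delta(U_S)=\sum_w\Delta(\mathcal A_w).$$

Conversely, take $R''_T=\delta(V_T)$, $R'_l=\sum_{S:\max S=l}\delta(U_S)$ and $R_l=R'_l+\sum_{T\ni l}R''_T$. By the chain rule, and since conditioning reduces entropy, these rates satisfy (2) and (3) with weak inequalities. Condition (4) holds for the same reason.

Let $A_S$ consist of $U_S$ and its parents. This set contains the parents of its members, so $H(Y_{A_S})\le\sum_{a\in A_S}H(Y_a|\mathrm{pa})$. The left side of (5) is therefore at most $\sum_{a\in A_S}\delta(Y_a)\le\sum_{l\in S}R_l$. Finally, discard the constant variables. ∎

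**Proof of (i).** Partition $\mathcal L$ into $\lceil L/K\rceil$ blocks of size at most $K$. Let $\bar T$ be the union of the blocks that meet $T$, so that $|\bar T|\le K|T|$. Given any CMS distribution, keep the $U_S$ and define new shared variables
$$V'_B=(V_T:\bar T=B).$$
Fewer than $2^{\lceil L/K\rceil}$ of them are nonconstant, and every decoder retains all its old variables.

Each old parent of $V_T$ lies in $V'_{\bar T}$ or in a parent of $V'_{\bar T}$. Each old parent of $U_S$ lies in a new parent of $U_S$. By the chain rule, the first term of the new sum rate is at most $\Delta(\mathcal A_1)$. For $w\ge2$, the $w$th term is at most
$$\Delta(\{V_T:|\bar T|\ge w\})\le\Delta(\mathcal A_{\lceil w/K\rceil}).$$
Each value of $\lceil w/K\rceil$ occurs at most $K$ times. Summing over $w$ and passing to closures proves (i).

**The example.** Until the last step of the proof, let $L=km$, where $m\ge2$ and $k\ge1024\log L$. Put
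$$N=m^k,\qquad r=2^{k/8},\qquad\eta=\sqrt{r/N},\qquad\lambda=\lceil r/m\rceil,\qquad\gamma=3L^2+4.$$
Then $r\ge L^{128}$ and $\eta\le1/2$. We will also use the consequences
$$\gamma\le\frac r{64},\qquad128L^2e^{-k/128}\le1,\qquad2^{k/10}\big(\log(Lr+1)+4\big)\le\frac r{4096}.\tag{8}$$
Let $t=t(48m)=O(\log^2m)$ be the integer supplied by Lemma 4 below.

Identify the descriptions with the pairs $(i,j)\in[k]\times[m]$. Description $l=(i,j)$ is associated with the *slice* $\mathcal P_l=\{y:y_i=j\}$ of the grid $\mathcal P=[m]^k$. A point $y$ lies in the $k$ slices indexed by $T(y)=\{(i,y_i):i\in[k]\}$.

The source symbol is $X=(\xi,F_1,\dots,F_L)$, with independent uniform components. Here $\xi\in\{\pm1\}^{\mathcal P}$ is an array of signs, and $F_l:\{\pm1\}^{\mathcal P_l}\to\{0,1\}^\lambda$ is a table of *tags*.

Only decoders with $|S|\le t$ are constrained; the others have $d_S\equiv0$. For each $l\in S$, a constrained decoder outputs a pattern $\sigma_l\in\{\pm1\}^{\mathcal P_l}$ and a tag $\tau_l$. Its distortion is $0$ if all the following conditions hold, and $1$ otherwise:

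- (a) $\sigma_l$ and $\sigma_{l'}$ agree on $\mathcal P_l\cap\mathcal P_{l'}$ for all $l,l'\in S$.
- (b) $\sum_{y\in\mathcal P_l}\xi_y\sigma_l(y)\ge\eta N/m$ for all $l\in S$.
- (c) $\tau_l=F_l(\sigma_l)$ for all $l\in S$.

CMS satisfies (a) by giving each point its own shared codebook. A scheme with few codebooks might instead let each decoder reconcile its slices in its own way. The tags limit this, because each new version of a slice needs a new tag.

**The rate of CMS on the example.** Let $\Xi$ be the set of sign arrays whose sum over every slice is at least $\eta N/m$. Consider i.i.d. signs of mean $2\eta$. By Hoeffding's inequality, they lie in $\Xi$ with probability at least $1-Le^{-r/(2m)}\ge1/2$. By (1), their divergence from the uniform law is at most $4r$. Data processing gives $\frac12\log(2^N/|\Xi|)-1\le4r$, that is,
$$N-\log|\Xi|\le8r+2.$$

Let $\zeta$ be uniform on $\Xi$ and independent of $X$. Set
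$$V_{T(y)}=\xi_y\zeta_y,\qquad\sigma_l=(V_{T(y)})_{y\in\mathcal P_l},\qquad U_{\{l\}}=F_l(\sigma_l),$$
with all other variables constant. Every decoder then has zero distortion.

Here $\Delta(\mathcal A_w)$ equals $N-\log|\Xi|$ for $2\le w\le k$ and vanishes for $w>k$. Also $\Delta(\mathcal A_1)\le\Delta(\mathcal A_2)+L\lambda$. Lemma 1 gives
$$R_{CMS}(0)\le k(8r+2)+L\lambda\le10kr.\tag{9}$$

**Few codebooks imply low entropy.** Li and El Gamal [10] used (7) to obtain a one-shot version of the Zhang–Berger scheme. The next lemma extends that argument to covering–packing schemes. Using the same exponential variables with several reference distributions follows the Poisson matching method [11].

**Lemma 2.** *The joint law of $(X,Y_1,\dots,Y_n)$ in a covering–packing scheme can be realized with every $Y_a$ a function of $(X,Z)$, where $Z$ is independent of $X$ and, for all $S$,*
$$H(\hat X_S|Z)\le\sum_{l\in S}R_l+|A_S|\big(\log(R+1)+4\big).$$

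*Proof.* For an ordering $\pi$ of $[n]$, put $h^\pi_a=H(Y_a|X,Y_{<a})$, where $<$ refers to $\pi$. The function $A\mapsto H(Y_A|X)$ is submodular. By Edmonds' theorem [12], every vector satisfying (4) is dominated by a convex combination of the greedy vectors $h^\pi$. Thus there is a random $\pi$ with $h_a\le E\,h_a^\pi$ for all $a$.

Let $Z$ consist of $\pi$ and an independent exponential array $\mathbf E_a$ for each $a$. Generate the $Y_a$ in the order $\pi$, applying Section II-C to the channel from $(X,Y_{<a})$ to $Y_a$. This produces the required joint law for every $\pi$.

Fix $\pi$, $S$ and $a\in A_S$. Let $Y'$ collect the variables of $A_S$ that precede $a$. Given $Y'$, the channel input is still independent of $\mathbf E_a$, and the channel is unchanged. Hence (7) and Jensen's inequality give
$$H(Y_a|Y',\mathbf E_a)\le I_a+\log(I_a+1)+4,\qquad I_a=H(Y_a|Y')-h_a^\pi\ge0.$$
The $I_a$ sum to $\Phi^\pi=H(Y_{A_S})-\sum_{a\in A_S}h^\pi_a$. Therefore
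$$H(Y_{A_S}|Z)\le E\big[\Phi^\pi+|A_S|(\log(\Phi^\pi+1)+4)\big].$$
By (5), $E\Phi^\pi\le\sum_{l\in S}R_l$. A second application of Jensen's inequality finishes the proof. ∎

**Counting versions.** Let $J$ be the number of distinct pairs $(l,\sigma)$ that some constrained decoder outputs with the correct tag $F_l(\sigma)$.

**Lemma 3.** *For any joint law of $X$ and the reconstructions, $EJ\le2(I(X;\hat X)+1)/\lambda$.*

*Proof.* Fix the outputs, and let $g_{l,\sigma}$ be the number of guesses they make for $F_l(\sigma)$. There are at most $L2^L$ guesses in all. If $X$ is drawn independently of the outputs, independence of the table entries gives
$$E\,2^{\lambda J/2}\le\prod_{l,\sigma}\big(1+g_{l,\sigma}2^{-\lambda/2}\big)\le\exp\big(L2^{L-\lambda/2}\big)\le2.$$
Now apply the inequality $E_Pf\le D(P\|Q)+\log E_Q2^f$ to $f=\lambda J/2$, with $P$ the joint law and $Q$ the product of its marginals. ∎

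**Selecting one version of each slice.** The next lemma is a sampling statement of the kind studied in satisfiability testing [13]. Its proof uses the conditioning technique of [14], [15]. In a graph in which every node is adjacent to itself, call a tuple of pairwise adjacent nodes a *clique*.

**Lemma 4.** *For each $q\ge2$ there is an integer $t(q)=O(\log^2q)$ with the following property, where $t=t(q)$. Suppose that such a graph has at most $qL$ nodes, each carrying a label in $[L]$, with $L\ge2$. Suppose that at least $L^t/8$ tuples in $[L]^t$ are label tuples of cliques. Then there are $W\subseteq[L]$ with $|W|\ge31L/32$ and nodes $a_l$ of label $l$, for $l\in W$, such that each $a_l$ is nonadjacent to at most $L/32$ of the others.*

*Proof.* Set
$$\epsilon=2^{-24},\qquad s=\lceil3\epsilon^{-1}\log q\rceil,\qquad t=\lceil2\epsilon^{-1}(s\log q+3)\rceil.$$
Choose uniformly among all label tuples of cliques, take a clique with those labels, and permute it uniformly. This gives exchangeable nodes $\nu_1,\dots,\nu_t$ whose labels $\ell_1,\dots,\ell_t$ have joint entropy at least $t\log L-3$. Write $\nu^j=(\nu_1,\dots,\nu_j)$.

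The numbers $g_j=\log(qL)-H(\nu_j|\nu^{j-1})$ are nonnegative and nondecreasing, and their sum is at most $t\log q+3$. Since $s\le t/2$, it follows that $g_{s+1}\le3\log q$. So for some $0\le j<s$,
$$I(\nu_{j+1};\nu_{j+2}|\nu^j)=g_{j+2}-g_{j+1}\le\epsilon.$$
Moreover, $t\log L-3\le j\log(qL)+(t-j)H(\ell_{j+1}|\nu^j)$, which gives
$$\log L-H(\ell_{j+1}|\nu^j)\le\frac{j\log q+3}{t-j}\le\epsilon.$$

Fix a value of $\nu^j$ at which these two nonnegative quantities sum to at most $2\epsilon$. Let $\mu$ be the common conditional law of $\nu_{j+1}$ and $\nu_{j+2}$. These two nodes are always adjacent. By Pinsker's inequality, two independent samples from $\mu$ are nonadjacent with probability at most $\sqrt\epsilon$. Likewise, the label of a sample is within $\sqrt\epsilon$ of uniform in total variation.

Draw the $a_l$ independently, each from $\mu$ conditioned on label $l$. For a label of probability zero, use a dummy node adjacent to nothing. For uniform $l$, the law of $a_l$ is within $\sqrt\epsilon$ of $\mu$. Hence some outcome has at most $3\sqrt\epsilon L^2\le L^2/1024$ nonadjacent ordered pairs with distinct labels.

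Delete the labels whose node is nonadjacent to more than $L/32$ others. At most $L/32$ labels are deleted, including all those with dummy nodes. ∎

**Consistent slices have high entropy.** This is the central step. CMS describes a slice at rate $O(r/m)$. We show that mostly consistent slices satisfying (b) cannot all have *entropy* much below $r$.

**Lemma 5.** *Fix $W\subseteq\mathcal L$ with $|W|\ge31L/32$ and a conflict graph on $W$ of maximum degree at most $L/32$. Let $\xi$ and $(\sigma_l)_{l\in W}$ be random, with $H(\xi)\ge N-\gamma$ and $H(\sigma_l)\le\rho$ for all $l\in W$. Suppose that, with probability one, every $\sigma_l$ satisfies (b), and any two patterns not joined in the conflict graph agree on their common points. Then $\rho\ge r/512$.*

*Proof.* We may assume $\rho\le r$.

*Step 1: gluing the slices.* For $l\in W$, let $\mathcal E_l$ consist of the neighbors of $l$ and the descriptions outside $W$, so that $|\mathcal E_l|\le L/16$. Call $y$ *regular* if $|T(y)\cap\mathcal E_l|<k/8$ for every $l\in W$.

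For uniform $y$, this count is a sum of $k$ independent indicators, with mean at most $k/16$. By Hoeffding's inequality, the fraction of irregular points is at most $Le^{-k/128}$.

If $y$ is regular and $l,l'\in T(y)\cap W$, some $l''\in T(y)$ lies outside $\mathcal E_l\cup\mathcal E_{l'}$. Then $\sigma_l(y)=\sigma_{l''}(y)=\sigma_{l'}(y)$. Call this common value $v_y$, and put $v_y=0$ at irregular points. Regularity is not random, so for $l\in W$ the restriction of $v$ to $\mathcal P_l$ is a function of $\sigma_l$. Also $H(v)\le L\rho$.

*Step 2: every ball has low entropy.* Let $B(z)$ be the set of points that agree with $z$ in at least $k/4$ coordinates. Each regular point of $B(z)$ lies in at least $k/8$ of the slices indexed by $T(z)\cap W$.

Shearer's inequality [16] states that if sets of variables cover each variable at least $d$ times, their entropies sum to at least $d$ times the joint entropy. There are at most $k$ slices here, so
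$$H(v_{B(z)})\le8\rho.\tag{10}$$

*Step 3: some ball predicts almost all of $v$.* By greedy selection and Hoeffding's inequality, there is a code $\mathcal C\subseteq\{0,1\}^k$ of minimum distance at least $k/4$ with $|\mathcal C|\ge e^{k/8}$.

Given $y,z\in\mathcal P$ and $\omega\in\mathcal C$, obtain $(y^\omega,z^\omega)$ by swapping $y_i$ and $z_i$ wherever $\omega_i=1$. If $\omega'_i\ne\omega_i$, then $y_i^{\omega'}=z_i^\omega$. Hence $y^{\omega'}\in B(z^\omega)$ for distinct codewords $\omega,\omega'$. Ordering $\mathcal C$ arbitrarily, we get
$$\sum_{\omega\in\mathcal C}H\big(v_{y^\omega}\,\big|\,v_{B(z^\omega)}\big)\le\sum_{\omega\in\mathcal C}H\big(v_{y^\omega}\,\big|\,(v_{y^{\omega'}})_{\omega'<\omega}\big)\le H(v)\le Lr.$$
Each swap is a bijection of $\mathcal P^2$. Averaging over $(y,z)$ therefore yields a point $z$ for which $\Theta=v_{B(z)}$ satisfies
$$\frac1N\sum_yH(v_y|\Theta)\le Lre^{-k/8}\le Le^{-k/128}.\tag{11}$$

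*Step 4: correlation with the source.* Put $u_y=\frac1k\sum_{l\in T(y)\cap W}\sigma_l(y)\in[-1,1]$. Summing (b) over $l\in W$ gives
$$\langle\xi,u\rangle\ge\frac{|W|}{L}\,\eta N\ge\tfrac12\sqrt{rN}.\tag{12}$$

Let $\hat u=E[u|\Theta]$. At a regular point, $u_y$ is $v_y$ times a constant in $[0,1]$, so (1) gives $E(u_y-\hat u_y)^2\le H(v_y|\Theta)$. At an irregular point this mean square is at most 1. By (11) and Step 1,
$$E\|u-\hat u\|^2\le2LNe^{-k/128}.\tag{13}$$

For any finite random variable $\Gamma$, inequality (1) and subadditivity give, as in [17],
$$E\big\|E[\xi|\Gamma]\big\|^2\le2\sum_y\big(1-H(\xi_y|\Gamma)\big)\le2\big(H(\Gamma)+\gamma\big).$$
By Cauchy–Schwarz, every vector $f$ determined by $\Gamma$ therefore satisfies
$$E\langle\xi,f\rangle\le\sqrt{2(H(\Gamma)+\gamma)\,E\|f\|^2}.$$
Apply this to $\hat u$ with $\Gamma=\Theta$, and to $u-\hat u$ with $\Gamma=(\sigma_l)_{l\in W}$. Using (10), (12), (13) and $L\rho+\gamma\le2Lr$, we obtain
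$$\tfrac12\sqrt r\le\sqrt{2(8\rho+\gamma)}+\sqrt{8L^2re^{-k/128}}.$$
By (8), the last term is at most $\sqrt r/4$. Hence $8\rho+\gamma\ge r/32$, and $\gamma\le r/64$ gives $\rho\ge r/512$. ∎

**The converse for the example.** Consider a covering–packing scheme in which every constrained decoder has distortion at most $1/2$ and uses at most $2^{k/10}$ codebooks. We claim that
$$R\ge\frac{Lr}{4096\,t}.\tag{14}$$

Suppose not. Realize the scheme as in Lemma 2, and put
$$\rho=4\Big(\frac{tR}L+\frac r{4096}\Big)<\frac r{512}.$$
For a given $(X,Z)$, call a constrained decoder $S$ *good* if its distortion is zero and $-\log P(\hat X_S|Z)\le\rho$.

Let $S$ be the set of entries of an independent uniform tuple in $[L]^t$. By Lemma 2 and (8), the average of $H(\hat X_S|Z)$ over this tuple is at most $\rho/4$. By Markov's inequality, $S$ is good with probability at least $\frac12-\frac14=\frac14$. Hence, with probability at least $1/8$ over $(X,Z)$, at least $L^t/8$ tuples give good decoders.

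By Lemma 3 and (6), $EJ\le3mL$. So $J\le48mL$ with probability at least $15/16$. Fix a value of $Z$ for which both events hold with conditional probability at least $1/16$. The source is still uniform.

For each source value in both events, form a graph whose nodes are the pairs $(l,\sigma)$ output by good decoders, with label $l$. Two nodes are adjacent if their patterns agree on all common points. There are at most $J$ nodes, and by (a) every tuple that gives a good decoder labels a clique. Lemma 4, with $q=48m$, provides:

- a set $W$ of at least $31L/32$ descriptions;
- for each $l\in W$, a pattern $\sigma_l$ output by a good decoder $S_l$;
- a graph of the disagreeing pairs, of maximum degree at most $L/32$.

The set $W$, the list $(S_l)$ and the graph together take at most $2^{3L^2}$ values. They are therefore constant on a set $\Omega$ of source values of probability at least $2^{-\gamma}$.

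Condition on $\Omega$. Every value of $\xi$ now has probability at most $2^{\gamma-N}$, so $H(\xi)\ge N-\gamma$. Each output of $S_l$ that occurs on $\Omega$ had probability at least $2^{-\rho}$ given $Z$. There are at most $2^\rho$ such outputs, so $H(\sigma_l)\le\rho$. Every $\sigma_l$ satisfies (b), because $S_l$ is good. Lemma 5 now gives $\rho\ge r/512$, a contradiction. This proves (14).

**Proof of (ii) and (iii).** Return to arbitrary $L$ and $2\le K\le cL/\log^4L$. Take $m=\lceil C_0K\log^2K\rceil$. Since $t=O(\log^2m)$, a sufficiently large absolute constant $C_0$ ensures that
$$m>40960\,Kt\qquad\text{and}\qquad t=O(\log^2K).$$
Put $k=\lfloor L/m\rfloor$. For sufficiently small $c$, we have $k\ge1024\log L$ and $t\le k/10-1$.

Build the example on $km$ descriptions, and leave unconstrained every decoder that receives any other description. The proof of (14) used only (6), Lemma 2 for the constrained decoders, and the fact that the first $km$ rates sum to at most $R$. It therefore still applies. If all distortions are at most $1/2$ and all constrained decoders use at most $2^{k/10}$ codebooks, then by (9),
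$$R\ge\frac{kmr}{4096\,t}>10Kkr\ge K\,R_{CMS}(0).\tag{15}$$
Since $k=\Omega(L/(K\log^2K))$, this proves (ii), after decreasing $c$ if necessary.

Finally, let $M\le2^{k/10-1}$, so that $M+2^t\le2^{k/10}$. By Lemma 1, (15) applies to every CMS distribution with at most $M$ nonconstant shared variables and distortions at most $1/2$. Its first inequality passes to the closure at zero distortion. Hence $R^M_{CMS}(0)>K\,R_{CMS}(0)$, and $M(L,K)>2^{k/10-1}$. This proves (iii). ∎

*Remark.* On this example, CMS is within an absolute constant factor of the optimal sum rate over all codes. For any block code with distortions at most $1/2$, a uniformly chosen time coordinate satisfies $I(X;\hat X)\le R$. The single-description decoders give $EJ\ge km/2$, so Lemma 3 yields $R\ge kr/4-1$, to be compared with (9).

## IV. Conclusion

For worst-case finite sources and distortion measures, the exponential size of the CMS scheme cannot be avoided by accepting a constant-factor loss in sum rate, even with the help of random binning. For a factor $2\le K\le cL/\log^4L$, the logarithm of the number of shared codebooks required is $L/K$ up to a factor $O(\log^2K)$. It remains open to close this logarithmic gap, and to decide how many codebooks a constant-factor approximation needs for the binary symmetric source under Hamming distortion.
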